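# Contract Design Under Approximate Best Responses with Unknown Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

In contract design under approximate best responses, the agent may take any action whose utility is within $\delta$ of the best one, and the principal plans for the worst such action. Bacchiocchi et al. (2025) compute an optimal contract in polynomial time when the *tolerance* $\delta$ is known. We ask what happens when the principal only has a prior over $\delta$. Our main result is a complexity trichotomy covering every piecewise-polynomial prior density. If the density is non-increasing, the principal's expected utility is concave on each best-response region, and the problem is solvable in polynomial time. If the density increases only by jumps, the problem is NP-hard but has an additive FPTAS. If it increases strictly on an interval, there is an efficient PTAS but no FPTAS unless P = NP. The polynomial-time algorithm also allows a constant number of atoms, so it contains the known-tolerance theorem as a special case.

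## 1 Introduction

In a *hidden-action principal-agent* problem, an agent takes a costly action that the principal cannot see. The action produces a random outcome, and the principal commits beforehand to a *contract* assigning a payment to each outcome. Classical optimal contracts typically leave the agent indifferent between good and bad actions, so a small mistake by the agent can be expensive for the principal.

Bacchiocchi, Gan, Castiglioni, Marchesi, and Gatti (2025) address this by letting the agent play the worst action for the principal among those that are less than $\delta$ suboptimal. They show that an optimal *$\delta$-robust* contract can be found in polynomial time, although the corresponding problem in Stackelberg games is NP-hard.

Their algorithm takes $\delta$ as input, and its output is tuned to that value. Typically, some harmful action is exactly $\delta$ suboptimal, and a slightly more tolerant agent takes it. Yet tolerance is a private trait that varies across agents. In this paper, we therefore draw $\delta$ from a prior and ask: *for which priors does robust contract design remain tractable?*

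### 1.1 Results and Techniques

We answer this question for every fixed prior with a piecewise-polynomial density (Theorem 2.1). All approximations are additive.

| Density on $(0,\infty)$ | Example | Algorithm | Hardness |
|---|---|---|---|
| Non-increasing | Uniform on $(0,b)$ | Polynomial time | None |
| Increases only by jumps | Uniform on $(a,b)$, $a>0$ | FPTAS | NP-hard |
| Increases strictly on an interval | Beta$(2,2)$ | $2^{O(1/\epsilon)}\cdot\mathrm{poly}$ | No FPTAS unless P = NP |

The complexity is thus not monotone in the amount of uncertainty. A known tolerance $\delta_0$ is easy. Spreading it uniformly over an arbitrarily short interval around $\delta_0$ makes the problem NP-hard. Extending that interval down to zero makes it easy again.

**The Structure of the Expected Utility.** For a fixed $\delta$, the principal's utility is discontinuous even on the set of contracts that induce a given exact best response. We show that averaging over a non-increasing density makes it *concave* there. The proof writes the expected utility as a maximum over a polytope and controls its curvature by summation by parts. The only terms of the wrong sign come from increases of the density.

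**Computing Optimal Contracts.** For a non-increasing density, it suffices to solve one convex program per action. Each upward jump adds one non-convex direction, which can be searched on a grid. For arbitrary priors, we obtain an efficient PTAS by enumerating monotone loss profiles.

**Hardness.** We show that *any* increase of the density can be exploited. An upward jump yields one direction of the wrong curvature, while an interval of increase yields polynomially many. We then build instances in which the principal must optimize along these directions.

### 1.2 Related Works

**Robustness to approximate best responses.** The closest work is Bacchiocchi et al. (2025), which corresponds to a point-mass prior. We borrow their idea of ordering the actions by welfare, which does not depend on the contract. Gan et al. (2023) study the same robustness notion in Stackelberg games, and Yang and Zhang (2024) in Bayesian persuasion. Both take $\delta$ as given, prove NP-hardness, and provide a QPTAS. Feng et al. (2024) consider an unknown rationality level in persuasion with quantal responses. We are not aware of earlier work on contracts with a prior over the tolerance.

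**Bayesian contract design.** Contract design is hard to approximate when types determine costs and outcome distributions (Guruganesh et al., 2021; Castiglioni et al., 2022). When the type is a scalar multiplying the costs, Bernasconi et al. (2025) give an additive PTAS, whose running-time exponent depends on $\epsilon$, and rule out an FPTAS. Our type is also a scalar, but it does not enter the payoffs, and we classify the complexity for each fixed prior.

**Non-convex quadratic programming.** Quadratic programming is NP-hard with one negative eigenvalue (Pardalos and Vavasis, 1991; see also Matsui, 1996), and it can be approximated by gridding the negative directions when they are few (Vavasis, 1992). These results are the model for our middle case. Our reduction also uses a recursive expansion of a parabola, similar to the sawtooth expansion of Yarotsky (2017).

## 2 Preliminaries

### 2.1 Hidden-Action Principal-Agent Problems

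There are $n$ actions and $m$ outcomes. Action $a$ has an outcome distribution $F_a$ and a cost $c_a\ge0$, and the principal has a reward vector $r\in\mathbb R^m_+$. All data are rational, and each outcome has positive probability under some action. There is an *opt-out* action with zero cost and zero expected reward. We let $B$ be the maximum of $1$ and all rewards and costs. Bacchiocchi et al. (2025) take $B=1$. We keep $B$ as a parameter because the prior already fixes a unit of money.

Under a contract $p\in\mathbb R_+^m$, action $a$ gives the agent and the principal utilities
$$u^{\mathsf A}(p,a)=F_a\cdot p-c_a,\qquad u^{\mathsf P}(p,a)=F_a\cdot(r-p).$$
Their sum is the *welfare* $w_a=F_a\cdot r-c_a$.

### 2.2 Robust Contracts with Unknown Tolerance

The *gap* of action $a$ is $\gamma_a(p)=\max_{a'}u^{\mathsf A}(p,a')-u^{\mathsf A}(p,a)$. Against an agent with tolerance $\delta$, the principal obtains
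$$\Psi_\delta(p)=\min\{u^{\mathsf P}(p,a):\gamma_a(p)<\delta\}.$$
The tolerance is drawn from a prior $\mu$ on $(0,1)$. We write $G(x)=\Pr[\delta\le x]$ and $S(x)=1-G(x)$. The principal maximizes
$$\Phi(p)=\mathbb E_{\delta\sim\mu}[\Psi_\delta(p)].$$
A contract is *$\epsilon$-optimal* if $\Phi(p)\ge\sup\Phi-\epsilon B$.

Offering a finite menu of contracts does not help when the tolerance applies to the agent's choice of a contract-action pair. Keeping only a contract that gives the agent the highest utility shrinks the set of possible responses for every $\delta$.

We have $\Phi(0)\ge0$. If $\Phi(p)\ge0$ and $s$ is a best response to $p$, then $u^{\mathsf P}(p,s)\ge\Phi(p)\ge0$, so no action gives the agent more than $w_s\le B$. We may thus optimize over the polytope
$$\mathcal P=\{p\ge0:F_a\cdot p\le2B\text{ for all }a\}.$$

Throughout, a *piecewise-polynomial* density has finitely many pieces, rational breakpoints, and rational coefficients. Its values at the breakpoints are ignored. Such a density $g$ falls in exactly one of three classes:

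- *non-increasing* on $(0,\infty)$;
- *jumping*, if it is non-increasing on each piece but $g(\tau^+)>g(\tau^-)$ for some $\tau>0$;
- *rising*, if $g'>0$ on some interval.

We write $|I|$ for the encoding length of the instance. Since optimal payments may be irrational, we state the results in terms of the accuracy $\epsilon$.

**Theorem 2.1 (Trichotomy).** *Fix a prior with piecewise-polynomial density $g$, and consider the problem of computing an $\epsilon$-optimal contract.*

1. *If $g$ is non-increasing, it is solvable in time $\mathrm{poly}(|I|,\log(1/\epsilon))$.*
2. *If $g$ is jumping, it is solvable in time $\mathrm{poly}(|I|,1/\epsilon)$, but not in time $\mathrm{poly}(|I|,\log(1/\epsilon))$ unless P = NP.*
3. *If $g$ is rising, it is solvable in time $2^{O(1/\epsilon)}\mathrm{poly}(|I|)$, but not in time $\mathrm{poly}(|I|,1/\epsilon)$ unless P = NP.*

*In the hard instances, $B$ is a constant depending only on $g$. If $g$ is log-concave, one can take $B=1$.*

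The log-concave case includes all uniform and triangular priors, and all Beta priors with integer parameters. For other densities we do not claim hardness with $B=1$.

## 3 The Structure of the Expected Utility

### 3.1 A Formula for the Expected Utility

Number the actions so that $w_1\le\dots\le w_n$. Fix an action $s$, and let $\mathcal P_s\subseteq\mathcal P$ be the polytope of contracts for which $s$ is a best response. All gaps are affine on $\mathcal P_s$.

Let $e_j=w_s-w_j$. For $p\in\mathcal P_s$, the *damage* caused by action $j$ is
$$u^{\mathsf P}(p,s)-u^{\mathsf P}(p,j)=e_j-\gamma_j(p).\tag{1}$$
Actions $j>s$ cause no positive damage. Hence, writing $\gamma(p)=(\gamma_j(p))_{j\le s}$,
$$\Phi(p)=u^{\mathsf P}(p,s)-L(\gamma(p)),\qquad L(x):=\mathbb E\big[\max\{e_j-x_j: j\le s,\ x_j<\delta\}\big].$$
The function $L$ is defined on vectors $x\in\mathbb R_+^s$ with $x_s=0$, and it is non-increasing in each coordinate. It has a simple form on the polytope
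$$X=\{x: x_s=0,\ \ 0\le x_j-x_{j+1}\le e_j-e_{j+1}\text{ for all }j<s\},$$
where gaps and damages are both sorted. For $x\in X$, the indices with $x_j<\delta$ form a final segment of $\{1,\dots,s\}$, and the first of them has the largest damage. Telescoping gives
$$L(x)=\sum_{j<s}S(x_j)\,d_j(x),\qquad d_j(x):=(e_j-x_j)-(e_{j+1}-x_{j+1})\ge0.\tag{2}$$

The true gaps need not lie in $X$. The next lemma shows that nothing is lost by working there.

**Lemma 3.1.** *For every $p\in\mathcal P_s$,*
$$\Phi(p)=\max\{u^{\mathsf P}(p,s)-L(x):x\in X,\ x\le\gamma(p)\}.$$

*Proof.* Write $\gamma=\gamma(p)$. By monotonicity, $L(x)\ge L(\gamma)$ for every feasible $x$. To obtain equality, set
$$x_j=\min_{i\le s}\big\{\gamma_i+\max(e_j-e_i,0)\big\}.$$
Then $0\le x\le\gamma$, so $x_s=0$. The right-hand side is a non-decreasing 1-Lipschitz function of $e_j$, so $x\in X$. For each $j$, a minimizing index $i$ satisfies $\gamma_i\le x_j$ and $e_i-\gamma_i\ge e_j-x_j$. Therefore $L(x)\le L(\gamma)$. ∎

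### 3.2 Hidden Concavity

Both the algorithms and the hardness results rest on one identity. For reals $g_1,\dots,g_J$ and $h_1,\dots,h_J$, with $g_0=h_{J+1}=0$,
$$Q(h):=\sum_{j=1}^J g_jh_j(h_j-h_{j+1})=\frac12\sum_{j=1}^Jg_j(h_j-h_{j+1})^2+\frac12\sum_{j=1}^J(g_j-g_{j-1})h_j^2.\tag{3}$$
It follows from $2h_j(h_j-h_{j+1})=(h_j-h_{j+1})^2+h_j^2-h_{j+1}^2$ by summation by parts.

We say that $\mu$ has *$k$ monotone pieces* if there are cut points $0=\tau_0<\dots<\tau_{k-1}\le1$ and $\tau_k=\infty$ such that $\mu$ has a non-increasing density $g\le\bar g$ on each interval $(\tau_{i-1},\tau_i)$. Atoms are allowed at the cut points.

Let $I_i$ be the closure of the $i$-th interval, and let $S_i$ be the continuous extension of $S$ from that interval to $I_i$. Then $S_i$ is convex. Moreover, $S_i\ge S$ on $I_i$, with equality except possibly at the right endpoint.

A *pattern* is a non-increasing map $\pi:\{1,\dots,s-1\}\to\{1,\dots,k\}$. There are at most $n^{k-1}$ patterns. Define
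$$X_\pi=\{x\in X:x_j\in I_{\pi(j)}\text{ for all }j<s\},\qquad L_\pi(x)=\sum_{j<s}S_{\pi(j)}(x_j)\,d_j(x).$$
By (2), $L_\pi\ge L$ on $X_\pi$, and every $x\in X$ lies in some $X_\pi$ with $L_\pi(x)=L(x)$. Finally, let $\partial\pi=\{j\ge2:\pi(j)<\pi(j-1)\}$, which has at most $k-1$ elements.

**Lemma 3.2.** *Suppose that $\mu$ has $k$ monotone pieces. Then $L_\pi(x)+\frac{\bar g}2\sum_{j\in\partial\pi}x_j^2$ is convex on $X_\pi$. If $g$ is non-increasing on all of $(0,\infty)$, then $L_\pi$ itself is convex on $X_\pi$.*

*Proof.* Fix $x\in X_\pi$. Let $g_j=g(x_j^+)$, unless $x_j$ is the right endpoint of $I_{\pi(j)}$, in which case let $g_j=g(x_j^-)$. Then $-g_j$ is a subgradient of $S_{\pi(j)}$ at $x_j$. If $x+h\in X_\pi$, then $h_s=0$ and $d_j(x+h)\ge0$, so
$$
\begin{aligned}
L_\pi(x+h)&\ge\sum_{j<s}\big(S_{\pi(j)}(x_j)-g_jh_j\big)\big(d_j(x)-h_j+h_{j+1}\big)\\
&=L_\pi(x)+(\text{a linear function of }h)+Q(h).
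\end{aligned}
$$
Since $x_j\le x_{j-1}$, we have $g_j\ge g_{j-1}$ for $j\notin\partial\pi$. For $j\in\partial\pi$, we have $g_j-g_{j-1}\ge-\bar g$. By (3),
$$Q(h)\ge-\frac{\bar g}2\sum_{j\in\partial\pi}h_j^2.$$
If $g$ is globally non-increasing, then $g_j\ge g_{j-1}$ for all $j$, and $Q(h)\ge0$. In each case, the function in the statement has, at every point, an affine minorant that is tight there. Hence it is convex. ∎

Partial maximization of a concave function over a convex set preserves concavity. Lemmas 3.1 and 3.2 with $k=1$ therefore give the following.

**Proposition 3.3.** *If $\mu$ has a bounded non-increasing density, then $\Phi$ is concave on every $\mathcal P_s$.*

## 4 Computing Optimal Contracts

### 4.1 Priors with Monotone Pieces

Let $\kappa=0$ if $g$ is globally non-increasing, and $\kappa=\bar g$ otherwise. Given an action $s$, a pattern $\pi$, and $\xi\in[0,1]^{\partial\pi}$, consider the problem
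$$\max\Big\{u^{\mathsf P}(p,s)-L_\pi(x)-\frac\kappa2\sum_{j\in\partial\pi}(x_j-\xi_j)^2\ :\ p\in\mathcal P_s,\ x\in X_\pi,\ x\le\gamma(p)\Big\}.\tag{4}$$
By Lemma 3.2, this maximizes a concave function over a rational polytope. For piecewise-polynomial $g$ and rational atoms, values and supergradients can be computed exactly, using the proof of that lemma. The ellipsoid method then finds a feasible point within $\epsilon$ of the optimum in time polynomial in the encoding length and $\log(1/\epsilon)$ (Grötschel et al., 1988).

> **Algorithm 1.** Compute an $\epsilon$-optimal contract.
>
> 1. If $\kappa=0$, let $\Xi=\{0\}$. Otherwise, let $\Xi$ be the uniform grid on $[0,1]$ with $\lceil\sqrt{k\kappa/\epsilon}\,\rceil$ steps.
> 2. For every $s$, $\pi$, and $\xi\in\Xi^{\partial\pi}$, solve Problem (4) to within $\epsilon/2$, if it is feasible.
> 3. Return the contract from the solution with the largest objective value.

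**Theorem 4.1.** *Fix a prior with $k$ monotone pieces, consisting of a piecewise-polynomial density $g$ and finitely many rational atoms. Algorithm 1 returns an $\epsilon$-optimal contract in time $\mathrm{poly}(|I|,1/\epsilon)$. If $g$ is globally non-increasing, it solves at most $n^k$ programs and takes time $\mathrm{poly}(|I|,\log(1/\epsilon))$.*

*Proof.* By Lemma 3.1 and $L_\pi\ge L$, the objective of any feasible $(p,x)$ is at most $\Phi(p)$.

Conversely, take $p\in\mathcal P_s$. Choose $x$ attaining the maximum in Lemma 3.1, and $\pi$ with $x\in X_\pi$ and $L_\pi(x)=L(x)$. For $j\in\partial\pi$ we have $\pi(j)<k$, so $x_j\in[0,1]$. At the nearest grid point $\xi$, the quadratic penalty is at most $\epsilon/2$. The returned contract therefore has utility at least $\Phi(p)-\epsilon$.

The number of programs is at most $n^k|\Xi|^{k-1}$. ∎

**Remark 4.2.** Suppose that $g$ is non-increasing and piecewise constant, and include all its breakpoints among the cut points. By (3), Problem (4) is then a convex quadratic program, which can be solved exactly in polynomial time (Kozlov et al., 1979). This covers the uniform prior on $(0,b)$. Taking $g=0$ and one atom recovers the main theorem of Bacchiocchi et al. (2025).

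### 4.2 Arbitrary Priors

Let $K=\lceil9/\epsilon\rceil$. We only need approximate quantiles of the prior, namely rationals $0<\delta_1\le\dots\le\delta_K\le1$ with
$$\Pr[\delta\le\delta_i]\ge i/K,\qquad\Pr[\delta<\delta_i]\le(i+1)/K.$$
For a piecewise-polynomial density, they can be found by bisection.

**Theorem 4.3.** *For any prior, given such quantiles, an $\epsilon$-optimal contract can be computed by solving at most $n4^K$ linear programs of size polynomial in the input.*

*Proof.* For $p\in\mathcal P_s$, the loss $\Lambda_p(\delta)=u^{\mathsf P}(p,s)-\Psi_\delta(p)$ is non-decreasing in $\delta$ and lies in $[0,3B]$. The quantile function of $\mu$ is at most $\delta_i$ on $(0,i/K]$ and at least $\delta_i$ beyond $(i+1)/K$. Hence
$$\mathbb E[\Lambda_p(\delta)]\le\frac1K\sum_i\Lambda_p(\delta_i)\le\mathbb E[\Lambda_p(\delta)]+\frac{6B}K.$$
By (1), for $y_i\ge0$ the condition $\Lambda_p(\delta_i)\le y_i$ is equivalent to the linear constraints
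$$\gamma_j(p)\ge\min\{\delta_i,\ e_j-y_i\}\qquad\text{for all }j\le s.$$

Enumerate $s$ and the $\binom{2K}K\le4^K$ non-decreasing sequences $y\in\{0,3B/K,\dots,3B\}^K$. For each, maximize $u^{\mathsf P}(p,s)-\frac1K\sum_iy_i$ over $p\in\mathcal P_s$ subject to these constraints, and return the best solution. The objective never exceeds $\Phi(p)$. For any $p\in\mathcal P_s$, rounding each $\Lambda_p(\delta_i)$ up to the grid gives a feasible choice with objective at least $\Phi(p)-9B/K$. ∎

Theorems 4.1 and 4.3 prove the positive statements of Theorem 2.1.

## 5 Hardness of Computing Optimal Contracts

Fix a jumping or rising density $g\le\bar g$. If $g$ is jumping, let $\tau>0$ be the location of an upward jump. If $g$ is rising, let $\tau$ be a rational point inside a piece with $g'(\tau)>0$. In both cases, $g(\tau^+)>0$ and $G(\tau)<1$. Constants in this section depend only on $g$. Lemmas 5.1–5.3 are proved in the Appendix.

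### 5.1 Directions of the Wrong Curvature

Our instances perturb a base instance that has the opt-out action and one costless action of reward $W$. Paying $t\le W$ for the latter gives the principal $\varphi(t)=(W-t)G(t)$.

**Lemma 5.1.** *There is a rational $W$ such that $\varphi$ has a unique maximizer $t^\star$ on $[0,W]$, with $\tau<t^\star\le1$ and $\varphi(t^\star)>0$. Moreover, for some constant $\nu\in(0,1]$ and all $t\in[0,W]$,*
$$|t-t^\star|=O\big((\varphi(t^\star)-\varphi(t))^\nu\big).$$
*If $g$ is log-concave, $\tau$ and $W$ can be chosen with $W\le1$.*

Fix a rational $\eta>0$ such that $\tau+4\eta<t^\star$, the interval $(\tau,\tau+4\eta)$ contains no breakpoint, and $g$ is bounded away from zero on it. In the rising case, we also require $g'\ge c>0$ on this interval.

We will add actions whose gaps stay close to prescribed levels. A *ladder* is a sequence of rational levels $e_1>\dots>e_J$, none of which is a breakpoint. It defines the quadratic form $Q$ of (3), with $g_j=g(e_j)$, and the linear form
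$$M(h)=\sum_{j\ge2}\mu_jh_j,\qquad\mu_j=G(e_{j-1})-G(e_j).$$
These turn out to be the second-order and first-order losses caused by small damages $h$.

Rational vectors $h^1,\dots,h^D\in\mathbb R^J$ are *bad directions* with weights $q_1,\dots,q_D\ge1$ if
$$h^i_1=0,\qquad M(h^i)=0,\qquad Q\Big(\sum_iz_ih^i\Big)=-\sum_iq_iz_i^2\quad\text{for all }z\in\mathbb R^D.$$

**Lemma 5.2.** *If $g$ is jumping, some ladder in $[\tau/2,\tau+2\eta]$ has a bad direction. If $g$ is rising, then for every $N$ one can construct, in time $\mathrm{poly}(N)$, an equally spaced ladder in $(\tau,\tau+\eta]$ with $N$ bad directions. Its length and inverse spacing, the entries of the directions, and the weights are all at most $\mathrm{poly}(N)$ in absolute value.*

### 5.2 Simulating Non-Convex Programs

Take a ladder in $[\tau/2,\tau+2\eta]$ with $D$ bad directions. A function on $\mathbb R^N$ is *admissible* if it has the form
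$$f(b)=C(b)-\sum_{i=1}^Dq_i\,\ell_i(b)^2.$$
Here each $\ell_i$ is linear, and $C$ is a sum of $T$ terms, each the maximum of two affine functions. All coefficients are rational.

Given an accuracy $\zeta>0$, let $Z\ge2$ be an integer that bounds:

- the numbers $N,T,D,J$, and $1/\zeta$;
- the absolute values of the coefficients, the weights, and the entries of the directions;
- the inverse distances between levels, and from levels to breakpoints.

**Lemma 5.3.** *In time polynomial in the encoding length of these data, one can construct an instance with $B=\max\{1,W\}$ and an accuracy $\epsilon=Z^{-O(1)}$ with the following property. Any $\epsilon$-optimal contract yields, in polynomial time, a point $b\in[0,1]^N$ with*
$$f(b)\le\min_{[0,1]^N}f+\zeta.$$

### 5.3 Putting All Together

We reduce from positive 1-in-3 SAT, which is NP-complete (Schaefer, 1978). The input is a family of triples of $N$ Boolean variables. The question is whether some assignment sets exactly one variable of every triple to $1$. Define
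$$E(b)=\sum_{\text{triples }\{i,j,l\}}|b_i+b_j+b_l-1|,\qquad\chi(y)=y(1-y).$$
Suppose that $b\in[0,1]^N$ satisfies
$$E(b)+\sum_i\chi(b_i)\le\frac1{20}.\tag{5}$$
Then every $b_i$ is within $1/10$ of $\{0,1\}$. After rounding, the sum over each triple is an integer within $7/20$ of $1$. Thus rounding gives a satisfying assignment.

**Theorem 5.4.** *If $g$ is rising, no algorithm finds an $\epsilon$-optimal contract in time $\mathrm{poly}(|I|,1/\epsilon)$, unless P = NP.*

*Proof.* With the $N$ bad directions of Lemma 5.2, the function
$$f(b)=E(b)+\sum_iq_i\chi(b_i)$$
is admissible. Apply Lemma 5.3 with $\zeta=1/20$. Both $Z$ and $1/\epsilon$ are polynomial in the size of the formula. If the formula is satisfiable, the minimum of $f$ on the cube is zero. Since $q_i\ge1$, the recovered point then satisfies (5). Rounding it and checking the result decides satisfiability. ∎

With only one bad direction, we must enforce integrality of all coordinates through a single parabola.

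**Theorem 5.5.** *If $g$ is jumping, no algorithm finds an $\epsilon$-optimal contract in time $\mathrm{poly}(|I|,\log(1/\epsilon))$, unless P = NP.*

*Proof.* Define linear functions of $b$ by $y_N=0$ and $y_{i-1}=(3b_i+y_i)/4$. They take values in $[0,1]$ on the cube. Let $z_i=b_i(1-y_i)+y_i(1-b_i)$. Expanding gives
$$16\chi(y_{i-1})=9\chi(b_i)+\chi(y_i)+3z_i.$$
We also have
$$1-|b_i+y_i-1|-z_i=2\min\{b_iy_i,\ (1-b_i)(1-y_i)\}\le2\chi(b_i).$$
The inequality follows by averaging the two arguments of the minimum with weights $1-b_i$ and $b_i$. It is an equality when $b_i\in\{0,1\}$. Combining the two displays,
$$16\chi(y_{i-1})\ge\chi(y_i)+3\big(1-|b_i+y_i-1|\big)+3\chi(b_i).$$
Multiplying by $16^{-i}$ and summing gives
$$f_0(b):=\chi(y_0)+3\sum_{i=1}^N16^{-i}\big(|b_i+y_i-1|-1\big)\ \ge\ 3\sum_{i=1}^N16^{-i}\chi(b_i),$$
and both sides vanish at binary points.

The function $f=q_1(E+f_0)$ is admissible, with $D=1$ and $\ell_1=y_0$. It vanishes at satisfying assignments, and on the cube it is at least $16^{-N}\big(E(b)+\sum_i\chi(b_i)\big)$. Apply Lemma 5.3 with $\zeta=16^{-N}/20$. Both $\log Z$ and $\log(1/\epsilon)$ are polynomial. If the formula is satisfiable, the recovered point satisfies (5), and we conclude as before. ∎

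Together with the bounds on $W$ in Lemma 5.1, these two theorems complete the proof of Theorem 2.1.

## Appendix

### Proof of Lemma 5.1

The function $v(W)=\max_{t\in[0,1]}(W-t)G(t)$ is convex and semialgebraic, so it is differentiable outside a finite set. When $v(W)>0$, its maximizers are exactly the maximizers of $\varphi$ on $[0,W]$. If $v$ is also differentiable at $W$, each maximizer satisfies $G(t)=v'(W)$. It therefore equals $W-v(W)/v'(W)$ and is unique.

Choose a rational point of differentiability $W>1/(1-G(\tau))$. For $t\le\tau$,
$$\varphi(t)\le WG(\tau)<W-1=\varphi(1),$$
so $t^\star>\tau$ and $\varphi(t^\star)>0$. On each side of $t^\star$, the function $\varphi(t^\star)-\varphi(t)$ is locally a nonzero polynomial. Away from $t^\star$, it is bounded below by compactness. This gives the exponent $\nu$.

Now let $g$ be log-concave, and let $a<1$ be the left endpoint of its support. Inside the support, $g$ is continuous and $g'/g$ is non-increasing. So $\tau=a$ in the jumping case, while $g'>0$ just to the right of $a$ in the rising case. Choose a rational point of differentiability $W\in(a,1)$. Then $v(W)>0$ and $t^\star>a$. In the rising case, choose $\tau\in(a,t^\star)$ close to $a$ afterwards. ∎

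### Proof of Lemma 5.2

A *tent* of height $k$ is a vector equal to $(0,1,\dots,k,\dots,1,0)$ on $2k+1$ consecutive levels and zero elsewhere. For a tent, the first term on the right-hand side of (3) is at most $k\bar g$.

**Jumping densities.** For a small rational $\sigma>0$, use the levels
$$\tau+2\eta,\quad\tau+\eta,\quad\tau+k\sigma,\dots,\tau+\sigma,\quad\tau-\sigma,\dots,\tau-(k+1)\sigma.$$
Let $h$ be the tent on the last $2k+1$ levels, so that its peak is at $\tau-\sigma$. As $\sigma\to0$, we have $M(h)\to0$, and (3) gives
$$\limsup Q(h)\le k\bar g-\tfrac12\big(g(\tau^+)-g(\tau^-)\big)k^2.$$
Fix $k$ so that this bound is negative. Subtract $M(h)/\mu_2$ from the second coordinate of $h$. This makes $M$ vanish. Since $\mu_2>0$ does not depend on $\sigma$, it changes $Q$ by $o(1)$. A small fixed $\sigma$, followed by scaling, gives a bad direction.

**Rising densities.** Let $k=\lceil18N(\bar g+1)/(c\eta)\rceil$ and $J=2N(2k+1)\le6Nk$. Use the levels $e_j=\tau+\eta(J+1-j)/J$, and split them into $2N$ consecutive blocks, each carrying a tent.

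For $j\ge2$, we have $g_j-g_{j-1}\le-c\eta/J$. Each tent $h$ has $h_1=0$ and $\sum_jh_j^2\ge2k^3/3$. Hence (3) gives
$$Q(h)\le k\bar g-\frac{c\eta k^2}{18N}\le-k.$$
The supports of distinct tents are disjoint and non-adjacent, so $Q$ has no cross terms between them. Group the tents into $N$ pairs $(h,h')$, and take the direction
$$h-\frac{M(h)}{M(h')}\,h'$$
for each pair. These are bad directions. The ratios $M(h)/M(h')$ are bounded by a constant, because the levels are equally spaced and $g$ lies between two positive constants. The size bounds follow. ∎

### Proof of Lemma 5.3

The notation $O^*(\cdot)$ hides factors polynomial in $Z$. We set $\rho=Z^{-c_0}$ for a sufficiently large integer constant $c_0$. The hidden factors do not depend on $c_0$.

**Step 1: preparation.** Let $R=2NW/\tau$ and $\mathcal B=[-R,R]^N$, which contains the cube. Let $\Pi=O^*(1)$ be a Lipschitz constant of $f$ on $\mathcal B$ for the $1$-norm. Add
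$$\Pi\sum_i\big(\max\{-b_i,0\}+\max\{b_i-1,0\}\big)$$
to $C$, and update $T$. This leaves $f$ unchanged on the cube, and projecting a point of $\mathcal B$ onto the cube can no longer increase $f$. It thus suffices to recover a good point in $\mathcal B$.

Add the $T+1$ levels $\tau+2\eta+i\eta/(T+1)$, for $i=1,\dots,T+1$, at the top of the ladder. Renumber the levels, and pad the directions with zeros. They remain bad with the same weights, because their first coordinates were zero. We have $1/\mu_j=O^*(1)$ for $2\le j\le T+1$.

Let $h(b)=\sum_i\ell_i(b)h^i$. Choose an integer $K=O^*(1)$ with $K\ge8(1+\|h(b)\|_\infty)$ on $\mathcal B$, and let $\alpha_j=(J+1-j)K$. For some linear function $\ell_0$,
$$Q(\alpha+h(b))=Q(\alpha)+\ell_0(b)-\sum_{i=1}^Dq_i\ell_i(b)^2.\tag{6}$$
Absorb $-\ell_0$ into one term of $C$, and assign the $T$ terms to levels $2,\dots,T+1$. This gives affine functions $A_j^\pm$, with coefficients of size $O^*(1)$, such that
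$$C(b)-\ell_0(b)=\sum_{j=2}^{T+1}\mu_j\max\{A_j^+(b),A_j^-(b)\}.\tag{7}$$
Set $A_j^\pm=0$ at all other levels.

**Step 2: the instance.** There is a null outcome $\varnothing$ of reward $0$. For each $i=1,\dots,N$, there are two outcomes $(i,+)$ and $(i,-)$ of reward $W$. The opt-out action always produces $\varnothing$. A *main action* $s$ has zero cost and is uniform on the other $2N$ outcomes.

Compute a rational $V$ with $|V-(W-t^\star)|\le\rho$. This takes polynomial time because $t^\star$ is a fixed algebraic number. For each level $j$ and each sign, write
$$\rho\big(\alpha_j+h_j(b)\big)+\rho^2A_j^\pm(b)=\beta_0+\sum_i\beta_ib_i.$$
Add a *ladder action* with distribution and cost
$$\Big(1-\frac{\beta_0}V\Big)F_s+\frac{\beta_0}V\mathbf 1_\varnothing+\frac1\tau\sum_i\beta_i\big(\mathbf 1_{(i,+)}-\mathbf 1_{(i,-)}\big),\qquad\quad e_j-\frac{\beta_0W}V.$$
All the $\beta_i$ are $O^*(\rho)$, and $\beta_0>0$. So the distribution is valid and the cost lies in $(0,1)$. The action has welfare exactly $W-e_j$. We set $\epsilon=\rho^3/B$.

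For a contract $p$, define
$$t=F_s\cdot p,\qquad b_i=\frac{p_{(i,+)}-p_{(i,-)}}\tau,\qquad\theta=\frac{W-t}V.$$
If $t<W$ and $p_\varnothing<W$, then all payments are below $2NW$. In that case $b\in\mathcal B$, and each ladder action gives the agent at most $t-\tau/2+O^*(\rho)<t$.

Call $p$ *regular* if $t<W$ and $p_\varnothing=0$. Under a regular contract, $s$ is a best response. The opt-out action has gap $t$ and gives the principal zero. The ladder action $(j,\pm)$ has damage
$$\theta\beta_0+\sum_i\beta_ib_i=\rho\theta\alpha_j+\rho h_j(b)+\rho^2\big(A_j^\pm(b)+(\theta-1)A_j^\pm(0)\big).\tag{8}$$
All these damages are $O^*(\rho)$. Therefore every regular contract satisfies
$$\varphi(t)-O^*(\rho)\le\Phi(p)\le\varphi(t).\tag{9}$$

**Step 3: near-optimal contracts.** Let $p$ be $\epsilon$-optimal. Applying (9) to the contract that pays $t^\star$ on all non-null outcomes gives
$$\Phi(p)\ge\varphi(t^\star)-O^*(\rho)>0.$$
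Every best response to $p$ thus gives the principal positive utility. It is not the opt-out action, and it gives the agent less than $W$. It follows that $t<W$ and $p_\varnothing<W$. By Step 2, no ladder action is a best response, so $s$ is.

Lowering $p_\varnothing$ to zero leaves $t$ and $b$ unchanged. It weakly increases every gap and the principal's utility from every action. We may therefore assume that $p$ is regular. By (9) and Lemma 5.1,
$$|t-t^\star|=O^*(\rho^\nu),\qquad\theta=1+O^*(\rho^\nu).$$
In particular, $t>e_1$, and $W-t$ is bounded away from zero.

**Step 4: expanding the utility.** Fix this value of $t$, and consider any regular contract with the same value. Let $\lambda_j$ be the larger of the two damages at level $j$, and let $\lambda_{J+1}=0$. By (1), the action with the larger damage also has the smaller gap, namely $e_j-\lambda_j$. The other action at that level is irrelevant. By (8),
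$$\lambda_j=\rho\theta\alpha_j+\rho h_j(b)+\rho^2\max\{A_j^+(b),A_j^-(b)\}+O^*(\rho^{2+\nu}),$$
and $\lambda_1=\rho\theta\alpha_1$ exactly.

The choices of $K$ and $\rho$ ensure that $W-t>\lambda_1>\dots>\lambda_J>0$. They also ensure that the gaps $e_j-\lambda_j$ are decreasing in $j$, and that each lies in the same polynomial piece as $e_j$. The principal obtains zero when $\delta>t$. When $\delta\le t$, the principal obtains
$$W-t-\lambda_1+\sum_j\mathbf 1[\delta\le e_j-\lambda_j]\,(\lambda_j-\lambda_{j+1}).$$
Take expectations, use $G(e_j-\lambda_j)=G(e_j)-g_j\lambda_j+O(\lambda_j^2)$, and sum by parts. This gives
$$\Phi=G(t)(W-t-\lambda_1)+G(e_1)\lambda_1-M(\lambda)-Q(\lambda)+O^*(\rho^3).$$
Since $M(h(b))=0$, Equations (7) and (6) give
$$
\begin{aligned}
M(\lambda)&=\rho\theta M(\alpha)+\rho^2\big(C(b)-\ell_0(b)\big)+O^*(\rho^{2+\nu}),\\
Q(\lambda)&=\rho^2\Big(Q(\alpha)+\ell_0(b)-\sum_iq_i\ell_i(b)^2\Big)+O^*(\rho^{2+\nu}).
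\end{aligned}
$$
Consequently, for a quantity $\Phi_0(t)$ that does not depend on $b$,
$$\Phi=\Phi_0(t)-\rho^2f(b)+O^*(\rho^{2+\nu}).\tag{10}$$

Finally, let $b'$ minimize $f$ on the cube. Define $p'$ by $p'_\varnothing=0$ and $p'_{(i,\pm)}=t\pm\tau b'_i/2$. Since $t>\tau$, this is a regular contract with parameters $t$ and $b'$. We have $\Phi(p)\ge\Phi(p')-\rho^3$, so (10) yields
$$f(b)\le f(b')+\rho+O^*(\rho^\nu)\le f(b')+\zeta$$
for $c_0$ large enough. Projecting $b$ onto the cube completes the proof. ∎
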